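# Sharp Class-Specific Risks in Neurosymbolic Learning: Characterization and Optimal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In neurosymbolic learning, a classifier is trained on the output of a symbolic component $\sigma$ applied to $M$ hidden labels. Tsamoura, Wang and Roth bounded its risk on each class by the value of a nonconvex program. We determine that value near zero partial risk, with its exact slope and an explicit error term, for every $\sigma$, every $M$ and every label marginal. We then show that bounds of this type can overestimate the required number of samples by a polynomial factor, and we give a learner that avoids the loss. With matching lower bounds, this determines the sample complexity of meeting a separate risk target for each class when the marginal is unknown. The characterization is tight up to factors that depend only on $M$ and the number of classes, however long-tailed the labels are.

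## 1 Introduction

A common task in *neurosymbolic learning* (NeSy) is to learn a classifier from tuples of instances whose labels are never shown. The only supervision is the value of a known function $\sigma$ on these labels.

**Example 1 (MAX-$M$, as in [1]).** Each sample consists of $M$ images of digits and the largest of those digits. Mistaking an 8 for a 9 often changes the maximum. Mistaking a 0 for a 1 changes it only if all the other digits are 0. Thus equally frequent digits can receive very different amounts of supervision.

Tsamoura, Wang and Roth [1] initiated the study of these *learning imbalances*. Their main result, stated for $M=2$, is
$$R_j(f)\le \Phi_{\sigma,j}(R_{\mathsf P}(f)). \tag{1}$$
Here $R_j$ is the risk on class $j$, $R_{\mathsf P}$ is the probability of predicting the wrong value of $\sigma$, and $\Phi_{\sigma,j}$ is the value of a nonconvex program. They evaluate the program numerically, relax it to a square-root bound, and combine it with a uniform generalization bound. Two questions remain. Which property of $\sigma$ makes a class hard? And does (1) describe the best that a learner can do?

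**Contributions.** We answer both questions using two explicit quantities: the *effective ratio* $\kappa_j$ of class $j$, and the *symmetry gap* $\gamma$ of $\sigma$.

First, we prove that either $\Phi_{\sigma,j}\equiv1$ or $\Phi_{\sigma,j}(\epsilon)=\epsilon/\kappa_j+O(\epsilon^2)$ (Theorem 1 and Corollary 2).

Second, consider realizable learning with $c$ labels, Natarajan dimension $d$ and an unknown marginal. We prove that achieving $R_j\le\epsilon_j$ for all $j$ takes
$$\Theta_{c,M}\left(\max_j\frac{d}{\kappa_j\epsilon_j}+\frac1\gamma\right)$$
samples, in the minimax sense of Corollary 6. No logarithm of $d$, of the targets, or of the label ratios is hidden.

Third, every uniform bound based on the empirical partial risk needs $\Omega(d/(M\gamma))$ samples (Proposition 7). Already for $M=2$ and four labels, this can be $\Omega(d^3)$ where our learner uses $O(d^2)$.

All proofs are in the appendix.

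## 2 Preliminaries

**Data and models.** Let $\mathcal Y=[c]$ with $c\ge2$. A pair $(X,Y)\sim\mathcal D$ takes values in $\mathcal X\times\mathcal Y$, and its label marginal $\mathbf r$ has entries $r_j=\mathbb P(Y=j)>0$. For a classifier $f:\mathcal X\to\mathcal Y$, put $R(f)=\mathbb P(f(X)\ne Y)$ and $R_j(f)=\mathbb P(f(X)\ne j\mid Y=j)$.

A class $\mathcal F$ *realizes* $\mathcal D$ if $R(f)=0$ for some $f\in\mathcal F$. Its *Natarajan dimension* is the largest number of points, each equipped with two distinct labels, on which $\mathcal F$ attains every combination of those labels. We make the usual measurability assumptions.

**Neurosymbolic learning.** Fix $\sigma:\mathcal Y^M\to\mathcal S$, with $\mathcal S$ finite. As in the theory of [1], a sample $(\mathbf X,S)$ is formed from $M$ independent pairs $(X_k,Y_k)\sim\mathcal D$, with *weak label* $S=\sigma(\mathbf Y)$. Maps act on vectors coordinatewise. The *partial risk* is $R_{\mathsf P}(f)=\mathbb P(\sigma(f(\mathbf X))\ne S)$.

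Let $\Phi_{\sigma,j}(\epsilon)$ be the largest $R_j(f)$ over all distributions with marginal $\mathbf r$ and all $f$ with $R_{\mathsf P}(f)\le\epsilon$. Both risks depend only on $\mathbf r$ and the confusion matrix. This is therefore the program of [1], with its risk constraint written as an inequality so that upper bounds on $R_{\mathsf P}$ may be substituted.

Following [2], $\sigma$ is *$M$-unambiguous* if the values $\sigma(a,\dots,a)$, $a\in\mathcal Y$, are distinct.

**Separation and symmetry.** Write $\mathbf y^{k\to a}$ for $\mathbf y$ with its $k$-th entry replaced by $a$. The *separation* of two labels is
$$\lambda(a,b)=\sum_{k=1}^M\mathbb P\big(\sigma(\mathbf Y^{k\to a})\ne\sigma(\mathbf Y^{k\to b})\big)\in[0,M].$$
Put
$$\lambda_j=\min_{a\ne j}\lambda(j,a),\qquad \kappa_j=r_j\lambda_j,\qquad \kappa=\min_j\kappa_j .$$
We call $\kappa_j$ the *effective ratio* of class $j$. In supervised learning it equals $r_j$. For permutations $g$ of $\mathcal Y$, put
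$$\gamma(g)=\mathbb P\big(\sigma(g(\mathbf Y))\ne\sigma(\mathbf Y)\big),\qquad \gamma_j=\min_{g:\,g(j)\ne j}\gamma(g),\qquad \gamma=\min_j\gamma_j .$$
All these quantities depend only on $\sigma$ and $\mathbf r$. Finally, define
$$L(f)=\mathbb E\,\lambda(Y,f(X)),\qquad\text{so that}\qquad \sum_j\kappa_jR_j(f)\le L(f).$$

## 3 Theory: Solving The Class-Specific Risk Program

Our analysis has two key ideas. The first (K1) is to redraw one hidden label given its prediction. This preserves the joint law of labels and predictions, so it rarely changes the weak label when the partial risk is small. Hence a good classifier cannot mix well-separated classes.

The second (K2) is that a classifier which hardly mixes any classes is close to a permutation of the truth. Once this permutation is undone, the partial risk is dominated by tuples with a single mistake.

**Theorem 1 (Class-specific risk bound).** *Let $\sigma$, $\mathcal D$ and $f$ be arbitrary.*

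*(a) There is a map $h:\mathcal Y\to\mathcal Y$ with $L(h\circ f)\le 2M\,R_{\mathsf P}(f)$.*

*(b) Suppose $\kappa>0$ and $R_{\mathsf P}(f)\le\epsilon\le\kappa/(4M^2)$. Then $f=g\circ f'$ for a permutation $g$ and a classifier $f'$ such that*
$$\max\{L(f'),\gamma(g)\}\le\psi(\epsilon):=\frac{\epsilon}{1-2M\epsilon/\kappa}\le2\epsilon .$$

The factor in (a) cannot be smaller than $M$. Indeed, for the conjunction of $M$ uniform bits and $f\equiv0$, we have $R_{\mathsf P}(f)=2^{-M}$ and $L(h\circ f)=M2^{-M}$ for every $h$.

**Corollary 2 (Value of the program).** *Suppose $\kappa>0$. If $\epsilon\ge\gamma_j$, then $\Phi_{\sigma,j}(\epsilon)=1$. If $\epsilon\le\kappa/(4M^2)$ and $\psi(\epsilon)<\gamma_j$, then*
$$\Big(1-\frac{M\epsilon}{\kappa}\Big)\frac{\epsilon}{\kappa_j}\ \le\ \Phi_{\sigma,j}(\epsilon)\ \le\ \Big(1-\frac{2M\epsilon}{\kappa}\Big)^{-1}\frac{\epsilon}{\kappa_j}. \tag{2}$$
*If $\gamma_j>0$, then $\Phi_{\sigma,j}(\epsilon)\le\max\{4M^2/\kappa,\,2/\gamma_j\}\,\epsilon$ for all $\epsilon\ge0$.*

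**Characterizing learning imbalances.** The assumption $\kappa>0$ loses no generality, because labels at separation zero are interchangeable in every argument of $\sigma$. If $\lambda_j=0$, then $\Phi_{\sigma,j}\equiv1$. Otherwise, identifying interchangeable labels makes $\kappa$ positive and changes neither $\Phi_{\sigma,j}$ nor $\kappa_j$. So for every $\sigma$, the function $\Phi_{\sigma,j}$ either is identically one or has slope exactly $1/\kappa_j$ at zero.

**Example 2 (Example 1, continued).** Label the digits $0,\dots,9$, and put $F_j=r_0+\dots+r_j$ and $F_{-1}=0$. For $a<b$ we have $\lambda(a,b)=MF_{b-1}^{M-1}$. Thus
$$\kappa_0=Mr_0^M,\qquad \kappa_j=Mr_jF_{j-1}^{M-1}\quad(j\ge1).$$
If $j$ is the smallest digit moved by $g$, then $g$ changes the maximum of every vector whose maximum is $j$. This gives $\gamma(g)\ge F_j^M-F_{j-1}^M\ge\kappa_j/M$, so $\gamma\ge\kappa/M$.

For $M=2$, we obtain the slopes in the two cases explored numerically in [1].

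- *Case 1: uniform hidden labels.* The slope is $50$ for digit 0 and $50/j$ for digit $j\ge1$.
- *Case 2: uniform weak labels.* The slope is $5$ for digit 0 and $5/(\sqrt{j(j+1)}-j)>10$ for digit $j\ge1$.

**Comparison to previous work.** Under $M$-unambiguity, [2] proves $R=O(R_{\mathsf P}^{1/M})$, and [1] derives $R\le\sqrt{c(c-1)R_{\mathsf P}}$ for $M=2$. A linear bound appears in [2] under the further condition that every change of the label in some fixed position changes $\sigma$. MAX-$M$ violates that condition for $M\ge2$.

Now $M$-unambiguity implies $\gamma_j\ge r_j^M$, and hence also $\kappa>0$. Corollary 2 therefore gives a linear bound for every class without the further condition. Our constants depend on $\mathbf r$, unlike those in the earlier bounds, and (2) shows that they must.

## 4 Algorithms: Attaining The Optimal Class-Specific Risks

Theorem 1 separates two tasks: grouping the instances into classes, and naming the groups. The bound (1) pays for the complexity of $\mathcal F$ in both. We pay for it only in the first.

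### 4.1 From A Weak-Label Predictor To A Classifier

Let $p:\mathcal X^M\to\mathcal S$ be any predictor of the weak label. It need not have the form $\sigma\circ f$. Each step below uses $n$ fresh samples, and ties are broken by a fixed rule.

**Algorithm 1 (Cluster, then name).**

1. Draw tuples $\mathbf X_1,\dots,\mathbf X_n$. Define the *signature* of an instance $x$ by $v(x)=\big(p(\mathbf X_\ell^{k\to x})\big)_{\ell\in[n],k\in[M]}$. Let $\operatorname{dist}$ be the Hamming distance on $\mathcal S^{n\times M}$ divided by $n$.
2. Draw instances $X'_1,\dots,X'_n$. Choose centers $z_1,\dots,z_c\in\mathcal S^{n\times M}$ minimizing $\sum_\ell\min_b\operatorname{dist}(v(X'_\ell),z_b)$. Let $f_0(x)$ be the index of the center nearest to $v(x)$.
3. Return the classifier $g\circ f_0$ of least empirical partial risk, over all permutations $g$.

The guarantee for Algorithm 1 requires $p$ to resolve even the hardest class. When $\sigma$ is $M$-unambiguous, the next variant removes that requirement. It takes as input an upper bound $\eta$ on the error of $p$.

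**Algorithm 2 (Cluster, merge, then name).** Run steps 1 and 2 above, and continue as follows.

3. Compute the empirical cluster frequencies $\hat\mu_b$, and reorder the clusters so that $\hat\mu_1\ge\dots\ge\hat\mu_c$. Link each $b$ to one $b'<b$ with $\hat\mu_b\operatorname{dist}(z_b,z_{b'})\le44cM\eta$, if there is one. Let $f_2(x)$ be the root reached by following links from $f_0(x)$.
4. For each root $b$, consider the samples with $f_2(\mathbf X)=(b,\dots,b)$. Give $b$ the name $a$ for which $\sigma(a,\dots,a)$ occurs most often as their weak label. Return the classifier that outputs the name of $f_2(x)$.

Neither algorithm uses $\mathbf r$, and the next result does not assume realizability.

**Theorem 3.** *Let $\eta>0$, $\delta\in(0,1)$ and $\Lambda=\log(4c^2/\delta)$. Suppose $\mathbb P(p(\mathbf X)\ne S)\le\eta$ and $n\ge8\Lambda/\eta$.*

*(a) If $\eta\le\kappa/(512M^2)$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
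$$\sum_{j\in J}\kappa_jR_j(\hat f)\le33\eta,\qquad J=\{j:\ n\gamma_j\ge10\log(2\cdot c!/\delta)\}.$$

*(b) If $\sigma$ is $M$-unambiguous, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies $R_j(\hat f)\le1500\,c^3M^2\eta/\kappa_j$ for all $j$ with $nr_j^M\ge10\Lambda$.*

Training $p$ with an optimal PAC learner gives our main upper bound.

**Theorem 4 (Class-specific rates).** *There is a universal constant $C$ with the following property. Suppose $\mathcal F$ realizes $\mathcal D$ and has Natarajan dimension at most $d$, where $d\ge1$. Put $V=d\log(cM)+\log(1/\delta)$. For each statement below, some learner that uses $m$ samples and does not know $\mathbf r$ achieves it with probability at least $1-\delta$.*

*(a) If $m\kappa\ge CM^2V$, then*
$$\sum_{j\in J}\kappa_jR_j(\hat f)\le\frac{CV}{m},\qquad J=\{j:\ m\gamma_j\ge C\log(c!/\delta)\}.$$

*(b) If $\sigma$ is $M$-unambiguous, then*
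$$R_j(\hat f)\le\frac{Cc^3M^2V}{m\kappa_j}\qquad\text{for all } j \text{ with } mr_j^M\ge C\log(c/\delta).$$

Part (b) covers sample sizes at which the easy classes can be learned and the hard ones cannot.

### 4.2 Matching Lower Bounds

In this subsection, a learner *achieves* a guarantee if the guarantee holds with probability at least $15/16$. Learners may be randomized and may output classifiers outside $\mathcal F$.

**Theorem 5.** *Fix any $\sigma$, $\mathbf r$ and $d\ge1$. For each statement below, there is a class of Natarajan dimension at most $d$ for which it holds.*

*(a) Let $a\ne j$ and $0<\epsilon\le\frac18\min\{1,r_a/r_j\}$. Achieving $R_j\le\epsilon$ and $R_a\le1/8$ on all realizable distributions with marginal $\mathbf r$ requires*
$$m\ge\frac{d}{32\,r_j\lambda(j,a)\,\epsilon},$$
*even if the learner knows $\mathbf r$ and the law of $X$.*

*(b) Let $g\ne\mathrm{id}$ be a permutation. Achieving $\max_jR_j\le1/8$ on all realizable distributions whose marginal is $\mathbf r$ or its image under $g$ requires $m\ge7/(8\gamma(g))$.*

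Some condition on a second class is necessary in (a), since always predicting $j$ gives $R_j=0$.

Fix a set $\mathcal R$ of marginals and targets $\epsilon_1,\dots,\epsilon_c\in(0,1/8]$. Let $m^*$ be the least sample size at which every class of Natarajan dimension at most $d$ has a learner achieving all the targets, on all realizable distributions with marginal in $\mathcal R$.

**Corollary 6 (Sample complexity).** *Suppose $\mathcal R$ is closed under permutations of the labels, and put*
$$K=\sup_{\mathbf r\in\mathcal R}\Big(\max_j\frac d{\kappa_j\epsilon_j}+\frac1\gamma\Big)\in(0,\infty].$$
*Then $K/64\le m^*\le C\big(M^2\log(cM)+c\log c\big)K$ for a universal constant $C$.*

Closure is used only for the lower bound $1/\gamma$. When that term is dominated, the characterization also holds for a single known marginal. By Example 2, MAX-$M$ therefore has sample complexity $\Theta_{c,M}(\max_j d/(\kappa_j\epsilon_j))$ at every $\mathbf r$.

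Moreover, when all targets are at most $1/M^2$, the upper and lower bounds on the term involving $d$ differ by only $O(\log(cM))$.

### 4.3 Why The Partial Risk Alone Is Not Enough

**Proposition 7.** *For every $\sigma$, $\mathbf r$, $d\ge1$ and permutation $g\ne\mathrm{id}$, there are a class $\mathcal F$ of Natarajan dimension at most $d$ and a realizable distribution with marginal $\mathbf r$ such that the following holds. If $m\le d/(2M\gamma(g))$, then with probability at least $1/2$ some $f\in\mathcal F$ has zero empirical partial risk and $R_j(f)=1$ for every $j$ moved by $g$.*

Consider any bound on $R_j(f)$ that holds uniformly over $\mathcal F$ with probability above $1/2$ and depends only on the empirical partial risk and on $\sigma,\mathbf r,d,m$. By Proposition 7, it is vacuous for $m\le d/(2M\gamma_j)$. This applies to the computable bound of [1], even if its generalization term is replaced by a faster one.

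**Example 3.** Let $M=2$ and $0<t\le1/2$. A label consists of a type, rare or frequent, and a bit. Each rare label has probability $t/2$ and each frequent label has probability $(1-t)/2$. The function $\sigma$ reports both types and the XOR of the bits. If both labels are rare, it also reports the bits.

Distinct labels have separation 2, so $\kappa=t$. Flipping every bit gives $\gamma(g)=t^2$. Every other nonidentity permutation changes a type or flips the bits of just one type, and so has $\gamma(g)\ge t/2$. Hence $\gamma_j=t^2$ for all $j$.

Take $t=1/d$ and constant targets. Theorem 4 needs $O(d^2)$ samples, whereas the uniform bounds above are vacuous up to $d^3/4$ samples.

## 5 Related Work

**NeSy.** The closest works are [1] and [2], compared with ours in Sections 3 and 4.3. Label maps with zero partial risk are the *reasoning shortcuts* of Marconato et al. [4]. Their relation to exact symmetries is studied in [5, 6]. Theorem 1 gives a quantitative description of all classifiers with small partial risk.

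He and Li [3] characterize learnability through a constraint satisfaction problem, assuming that every hypothesis already partitions the instances correctly. Their problem corresponds to our naming step. Naik et al. [7] use proximity in a representation space to discard candidate labels. Our signatures instead come from a weak-label predictor and need no assumption on representations.

**Weak supervision.** Class-specific bounds for partial labels go back to Cour et al. [10], and fast rates for label proportions appear in [11]. For binary similarity labels, Bao et al. [8] recover a classifier up to a flip and then settle the flip separately. The observation that naming known clusters is cheap goes back to Castelli and Cover [9].

**Techniques.** Separation is a version of influence [17] for a pair of labels, and redrawing one coordinate is the device of Efron and Stein [16]. Querying a predictor in random contexts is a form of self-correction [14]. We train $p$ by combining output codes [15] with Hanneke's learner [12]. The lower bounds use the standard Assouad and two-point methods.

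## 6 Conclusions and Future Work

The effective ratio $\kappa_j$ plays the role in NeSy that $r_j$ plays in supervised learning. It gives both the exact slope of (1) and the optimal class-specific rate. Approximate symmetries add a cost that does not grow with the complexity of the model.

**Comments on the theory.** Like [1], we assume that the instances in a tuple are i.i.d. The two-sided estimate (2) holds below an explicit threshold, and Theorem 4 assumes realizability. Our learners may output classifiers outside $\mathcal F$, and we make no claim about their running time or empirical performance. The optimal dependence on $c$, $M$ and $\delta$ remains open, as does the exact cost of naming when a nonuniform marginal is known.

## Appendix Organization

- Appendix A states the published results we use and three elementary lemmas.
- Appendix B proves the results of Section 3.
- Appendix C analyzes the algorithms.
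- Appendix D proves the lower bounds.

## A Extended Preliminaries

**Chernoff bounds.** Let $\bar\xi$ be the average of $n$ i.i.d. variables in $[0,B]$ with mean $\mu$. For $\nu\ge\mu$,
$$\mathbb P(\bar\xi\ge2\nu)\le e^{-n\nu/(3B)},\qquad \mathbb P(\bar\xi\le\mu/2)\le e^{-n\mu/(8B)}. \tag{3}$$
Consequently, if $n\eta\ge8\Lambda$, each of the following fails with probability at most $e^{-\Lambda}$:
$$\bar\xi\le2\max\{\mu,B\eta\},\qquad \mu\le2\bar\xi+B\eta. \tag{4}$$

**Growth function [13].** A class of Natarajan dimension at most $d$ has at most $(eNc^2/d)^d$ restrictions to any $N\ge d$ points.

**Optimal PAC learning [12].** Every binary class of VC dimension at most $v$, where $v\ge1$, has a learner whose error on $n$ realizable samples is $O((v+\log(1/\delta))/n)$ with probability at least $1-\delta$.

**Lemma 8.** *If $\kappa_j>0$ and $L(f)/\kappa_j\le\theta<1$, then both $\mathbb P(f(X)\ne j\mid Y=j)$ and $\mathbb P(Y\ne j\mid f(X)=j)$ are at most $\theta$.*

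*Proof.* Put $\alpha=\mathbb P(Y=j,f(X)\ne j)$ and $\beta=\mathbb P(Y\ne j,f(X)=j)$. Then $\alpha+\beta\le L(f)/\lambda_j\le\theta r_j$, which gives the first claim. The second probability is
$$\frac{\beta}{r_j-\alpha+\beta}\le\frac{\theta r_j-\alpha}{r_j-\alpha}\le\theta.\qquad\square$$

**Lemma 9.** *Let $(A_k,B_k)$, $k\in[M]$, be i.i.d. pairs of labels whose two marginals are entrywise at most $(1+\alpha)\mathbf r$. Then*
$$\mathbb P(\sigma(\mathbf A)\ne\sigma(\mathbf B))\le(1+\alpha)^{M-1}\,\mathbb E\lambda(A_1,B_1).$$

*Proof.* Turn $\mathbf A$ into $\mathbf B$ one coordinate at a time. At step $k$, the other coordinates are independent of $(A_k,B_k)$, and their law is at most $(1+\alpha)^{M-1}\mathbf r^{\otimes(M-1)}$. Sum over $k$ the probability that step $k$ changes $\sigma$. $\square$

**Lemma 10.** *Let $Z\in\{-1,0,1\}$ vanish outside an event $A$, where $\mathbb P(A)\ge3q/4>0$ and $\mathbb P(Z=1\mid A)\ge3/4$. Then the sum of $n$ independent copies of $Z$ is positive with probability at least $1-e^{-nq/10}$.*

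*Proof.* We have $\mathbb E\,3^{-Z/2}\le1-(1-\sqrt3/2)\,\mathbb P(A)\le1-q/10$. Apply Markov's inequality to the product of $n$ copies. $\square$

## B Proofs and Details on Section 3

### B.1 Proof of Theorem 1

(a) Let $Y'$ be a conditionally independent copy of $Y$ given $f(X)$. Take $M$ independent copies $(f(X_k),Y_k,Y'_k)$ of the resulting triple. For each $k$, the pair $(f(\mathbf X),\mathbf Y^{k\to Y'_k})$ has the same law as $(f(\mathbf X),\mathbf Y)$. Comparing both weak labels with $\sigma(f(\mathbf X))$ gives
$$\mathbb P\big(\sigma(\mathbf Y)\ne\sigma(\mathbf Y^{k\to Y'_k})\big)\le2R_{\mathsf P}(f).$$
The labels outside position $k$ are i.i.d. with law $\mathbf r$ and independent of $(Y_k,Y'_k)$. Summing over $k$ therefore yields $\mathbb E\lambda(Y,Y')\le2MR_{\mathsf P}(f)$.

Let $h(b)$ minimize $a\mapsto\mathbb E[\lambda(Y,a)\mid f(X)=b]$, with an arbitrary value if $\mathbb P(f(X)=b)=0$. By conditional independence, $L(h\circ f)\le\mathbb E\lambda(Y,Y')$.

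(b) Put $f'=h\circ f$ and $\theta=L(f')/\kappa$. Part (a) gives $\theta\le1/(2M)$. By Lemma 8, $f'$ predicts every label with positive probability. Thus $h$ is a permutation, and $f=g\circ f'$ with $g=h^{-1}$.

By Lemma 8 and independence, the event $f'(\mathbf X)=\mathbf Y$ has probability at least $1-M\theta\ge1/2$, whether we condition on $\mathbf Y$ or on $f'(\mathbf X)$. Conditioning on $\mathbf Y$ gives
$$R_{\mathsf P}(f)\ge(1-M\theta)\,\gamma(g). \tag{5}$$

Now condition on $f'(\mathbf X)=\mathbf a$. If $\sigma(g(\mathbf a))=\sigma(\mathbf a)$, then $f$ and $f'$ predict the same weak label. Otherwise, the prediction of $f$ is wrong with probability at least $1/2$, and that of $f'$ with probability at most $1/2$. Hence $R_{\mathsf P}(f')\le R_{\mathsf P}(f)$.

For each $k$, consider the event that $\sigma(\mathbf Y^{k\to f'(X_k)})\ne\sigma(\mathbf Y)$ and that $f'(X_i)=Y_i$ for all $i\ne k$. These events are disjoint, and each forces $f'$ to predict the wrong weak label. Given $\mathbf Y$ and $X_k$, the second condition has probability at least $1-M\theta$. Summing over $k$,
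$$\epsilon\ge R_{\mathsf P}(f')\ge(1-M\theta)\,L(f'). \tag{6}$$
Thus $L(f')\le2\epsilon$, and so $\theta\le2\epsilon/\kappa$. Substituting this into (5) and (6) proves the claim. $\square$

### B.2 Proof of Corollary 2

Predicting $g(Y)$, for a permutation $g$ attaining $\gamma_j$, proves the first claim.

For the upper bound in (2), apply Theorem 1(b). Since $\gamma(g)<\gamma_j$, we have $g(j)=j$. Thus $R_j(f)=R_j(f')\le\psi(\epsilon)/\kappa_j$.

For the lower bound, choose $a\ne j$ with $\lambda(j,a)=\lambda_j$, and put $u=(1-M\epsilon/\kappa)\epsilon$. Let $f$ assign label $a$ to a fraction $u/\kappa_j$ of class $j$, and let it be correct otherwise. Then $L(f)=u$. The only label whose frequency increases is $a$, and it increases by $u/\lambda(j,a)\le r_a\epsilon/\kappa$. Lemma 9 gives $R_{\mathsf P}(f)\le ue^{M\epsilon/\kappa}\le\epsilon$.

The last claim is trivial if $\epsilon\ge\min\{\kappa/(4M^2),\gamma_j/2\}$. Otherwise, (2) gives $\Phi_{\sigma,j}(\epsilon)\le2\epsilon/\kappa$. $\square$

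## C Proofs and Details on Section 4.1

### C.1 The clustering step

Let $\mathbf Y_\ell$ and $Y'_\ell$ be the hidden labels of the data in steps 1 and 2, and let $\hat r_j$ be the frequency of $j$ among the $Y'_\ell$. Define the *ideal signatures* $w_a=(\sigma(\mathbf Y_\ell^{k\to a}))_{\ell,k}$. Consider the following events.

- **(E1)** $\lambda(a,b)\le2\operatorname{dist}(w_a,w_b)+M\eta$ for all $a,b$.
- **(E2)** $r_j\le2\hat r_j+\eta$ for all $j$.
- **(E3)** $\mathbb E_{X,Y}\operatorname{dist}(v(X),w_Y)\le2M\eta$, and $\frac1n\sum_\ell\operatorname{dist}(v(X'_\ell),w_{Y'_\ell})\le4M\eta$.

Over the data of step 1, both $\operatorname{dist}(w_a,w_b)$ and $\mathbb E_{X,Y}\operatorname{dist}(v(X),w_Y)$ are averages of $n$ i.i.d. variables in $[0,M]$. Their means are $\lambda(a,b)$ and $M\,\mathbb P(p(\mathbf X)\ne S)$, respectively. Apply (4), conditioning on step 1 for the second half of (E3). All three events hold except with probability $\big(\binom c2+c+2\big)e^{-\Lambda}$.

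Put $\rho_j=\min_b\operatorname{dist}(w_j,z_b)$. The ideal signatures are feasible centers, so under (E3) the chosen centers have average cost at most $4M\eta$. The triangle inequality through $v(X'_\ell)$ then gives
$$\sum_j\hat r_j\rho_j\le8M\eta. \tag{7}$$

### C.2 Proof of Theorem 3(a)

**Step 1: each class has its own center.** Assume (E1)–(E3). We have $r_j\ge\kappa/M\ge512\eta$, and $\lambda(a,b)\ge\kappa\ge512M^2\eta$ for $a\ne b$. Hence $\hat r_j\ge r_j/4$ and $\operatorname{dist}(w_a,w_b)\ge7\lambda(a,b)/16$. By (7),
$$\rho_j\le32M\eta/r_j\le\lambda_j/16.$$
So distinct ideal signatures have distinct nearest centers. For the analysis, renumber the centers so that $z_j$ is nearest to $w_j$. This does not change the set of classifiers compared in the last step of the algorithm.

**Step 2: a mistake requires many wrong queries.** Let $\hat e_a(x,y)$ be $1/n$ times the number of coordinates at which both $w_a$ and $v(x)$ differ from $w_y$. Comparing coordinates gives
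$$\operatorname{dist}(v(x),w_a)-\operatorname{dist}(v(x),w_y)\ge\operatorname{dist}(w_a,w_y)-2\hat e_a(x,y).$$
If $f_0(x)=a\ne y$, the left side is at most $\rho_a+\rho_y\le\lambda(y,a)/8$. Therefore
$$f_0(x)=a\ne y\quad\Longrightarrow\quad\hat e_a(x,y)\ge\lambda(y,a)/8. \tag{8}$$

The unconditional mean of $\hat e_a(x,y)$ is
$$e_a(x,y)=\sum_k\mathbb P\Big(\sigma(\mathbf Y^{k\to a})\ne\sigma(\mathbf Y^{k\to y}),\ \ p(\mathbf X^{k\to x})\ne\sigma(\mathbf Y^{k\to y})\Big).$$
Call $a$ *plausible* for $(x,y)$ if $e_a(x,y)\ge\lambda(y,a)/16$. The label $y$ is always plausible. Let $u(x,y)$ be the largest $\lambda(y,a)$ over plausible $a$, and call $(x,y)$ *bad* if $u(x,y)>0$. These notions do not depend on the data drawn by the algorithm.

**Step 3: plausible mistakes cost at most $32\eta$.** Dropping the first condition in $e_a$ gives $\mathbb Eu(X,Y)\le16M\eta$. Thus, for every $j$,
$$\mathbb P\big((X,Y)\text{ is bad}\mid Y=j\big)\le16M\eta/\kappa_j\le1/(32M).$$
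Given $\mathbf Y$, the probability that some position other than $k$ is bad is therefore at most $1/32$.

Fix a bad pair $(x,y)$ and a plausible $a$ attaining $u(x,y)$. The first condition in $e_a$ depends only on $\mathbf Y$, and its probabilities sum over $k$ to $\lambda(y,a)$. It follows that
$$\sum_k\mathbb P\Big(p(\mathbf X^{k\to x})\ne\sigma(\mathbf Y^{k\to y}),\ \text{no position }i\ne k\text{ is bad}\Big)\ \ge\ e_a(x,y)-\frac{\lambda(y,a)}{32}\ \ge\ \frac{u(x,y)}{32}.$$
Integrate over the bad pairs with respect to $\mathcal D$. The left side becomes the probability that $p$ errs and exactly one position is bad, which is at most $\eta$. Hence $\mathbb Eu(X,Y)\le32\eta$.

**Step 4: the other mistakes cost at most $\eta$.** Put
$$W=\mathbb E_{X,Y}\sum_{a\text{ not plausible}}\lambda(Y,a)\,\mathbf 1\{\hat e_a(X,Y)\ge\lambda(Y,a)/8\}.$$
Fix $(x,y)$ and a label $a$ that is not plausible, and put $t=\lambda(y,a)/\eta\ge512M^2$. By (3) with $\nu=\lambda(y,a)/16$, the expectation of the corresponding summand over the data is at most
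$$\eta t\,e^{-\Lambda t/(6M)}\le\eta t\,e^{-\Lambda\sqrt t}\le\eta e^{-\Lambda}\,t e^{1-\sqrt t}\le\eta e^{-\Lambda}.$$
Here we used $\Lambda\ge1$ and $t\ge512$. By Markov's inequality, $W\le\eta$ except with probability $ce^{-\Lambda}$.

On all the events so far, (8) gives $L(f_0)\le\mathbb Eu(X,Y)+W\le33\eta$. Their total failure probability is at most $\big(\binom c2+2c+2\big)e^{-\Lambda}\le2c^2e^{-\Lambda}=\delta/2$.

**Step 5: naming.** Condition on such an $f_0$. We have $L(f_0)/\kappa\le1/(4M)$. By Lemma 8, the event $f_0(\mathbf X)=\mathbf Y$ has probability at least $3/4$, given either $\mathbf Y$ or $f_0(\mathbf X)$.

Fix a permutation $g$ that moves an element of $J$. The event
$$A=\{\sigma(g(f_0(\mathbf X)))\ne\sigma(f_0(\mathbf X))\}$$
has probability at least $3\gamma(g)/4$. Let $Z$ be the zero-one partial loss of $g\circ f_0$ minus that of $f_0$. Then $Z=0$ outside $A$. Since $A$ is determined by $f_0(\mathbf X)$, we also have $\mathbb P(Z=1\mid A)\ge3/4$.

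By Lemma 10, $g\circ f_0$ has strictly larger empirical partial risk than $f_0$, except with probability $e^{-n\gamma(g)/10}\le\delta/(2\cdot c!)$. A union bound shows that the selected permutation fixes every element of $J$, except with probability $\delta/2$. In that case, $\sum_{j\in J}\kappa_jR_j(\hat f)\le L(f_0)\le33\eta$. $\square$

### C.3 Proof of Theorem 3(b)

Let $\mu_b=\mathbb P(f_0(X)=b)$. Assume (E1)–(E3), and also that $\hat\mu_b\le2\max\{\mu_b,\eta\}$ and $\mu_b\le2\hat\mu_b+\eta$ for all $b$. By (4), these further conditions fail with probability at most $2ce^{-\Lambda}$.

All distances are at most $M$, so (7) and (E2) give $\sum_jr_j\rho_j\le(16+c)M\eta$. The triangle inequality gives $\operatorname{dist}(w_y,z_{f_0(x)})\le2\operatorname{dist}(w_y,v(x))+\rho_y$. Therefore
$$\mathbb E\operatorname{dist}(w_Y,z_{f_0(X)})\le(20+c)M\eta\le11cM\eta. \tag{9}$$

Let $h(b)$ be the label whose ideal signature is nearest to $z_b$. By (9), $\mu_b\operatorname{dist}(z_b,w_{h(b)})\le11cM\eta$, and so $\hat\mu_b\operatorname{dist}(z_b,w_{h(b)})\le22cM\eta$.

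Suppose $b'<b$ and $h(b')=h(b)$. Since $\hat\mu_b\le\hat\mu_{b'}$, we get $\hat\mu_b\operatorname{dist}(z_b,z_{b'})\le44cM\eta$, so $b$ is not a root. Hence $h$ is injective on the roots.

The path from $b$ to its root $b^*$ has fewer than $c$ links, and $\hat\mu$ does not decrease along it. Thus $\hat\mu_b\operatorname{dist}(z_b,z_{b^*})\le44c^2M\eta$, and $\mu_b\operatorname{dist}(z_b,z_{b^*})\le(88c^2+1)M\eta$. Summing over $b$ and adding (9),
$$\mathbb E\operatorname{dist}(w_Y,z_{f_2(X)})\le(88c^3+12c)M\eta\le91c^3M\eta .$$
By the choice of $h$, we have $\operatorname{dist}(w_y,w_{h(b)})\le2\operatorname{dist}(w_y,z_b)$. So (E1) yields
$$L_2:=L(h\circ f_2)\le365c^3M\eta.$$

It suffices to prove $R_j(\hat f)\le4ML_2/\kappa_j$ whenever $nr_j^M\ge10\Lambda$. This is trivial unless $L_2/\kappa_j\le1/(4M)$, so assume that inequality. By Lemma 8 and injectivity, exactly one root $b$ has $h(b)=j$. The same lemma shows that the event $A=\{f_2(\mathbf X)=(b,\dots,b)\}$ has probability at least $3r_j^M/4$, and that $\mathbb P(\mathbf Y=(j,\dots,j)\mid A)\ge3/4$.

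On $A$, set $Z=1$ if $S=\sigma(j,\dots,j)$ and $Z=-1$ otherwise. Set $Z=0$ outside $A$. By Lemma 10, $\sigma(j,\dots,j)$ has a strict majority among the samples in $A$, except with probability $e^{-\Lambda}$. By $M$-unambiguity, $b$ is then named $j$, and $R_j(\hat f)\le R_j(h\circ f_2)\le L_2/\kappa_j$.

The total failure probability is at most $\big(\binom c2+4c+2\big)e^{-\Lambda}\le\delta$. $\square$

### C.4 Proof of Theorem 4

For large $C$, both statements are vacuous when $m<5$. Otherwise, split the data into five parts of size $n=\lfloor m/5\rfloor$. We train $p$ on the first part.

Attach to each sample an independent uniformly random subset $T\subseteq\mathcal S$ and the binary label $\mathbf 1\{S\in T\}$. These data are realized by the class of maps
$$(\mathbf x,T)\mapsto\mathbf 1\{\sigma(f(\mathbf x))\in T\},\qquad f\in\mathcal F.$$
If this class shatters $N\ge d$ points, the growth bound gives $2^N\le(eMNc^2/d)^d$. Its VC dimension is therefore $O(d\log(cM))$. By [12], we obtain a binary predictor $q$ with error $O(V/m)$, with probability at least $1-\delta/2$.

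Let $p(\mathbf x)$ be the $s$ that minimizes $\mathbb P_T(q(\mathbf x,T)\ne\mathbf 1\{s\in T\})$. The indicators of two distinct weak labels differ with probability $1/2$. So whenever $p(\mathbf x)$ is wrong, $q(\mathbf x,T)$ is wrong with probability at least $1/4$. The error of $p$ is thus at most four times that of $q$.

Take $\eta=C_1V/m$, with a universal $C_1$ large enough that $\eta$ bounds this error and $n\eta\ge8\log(8c^2/\delta)$. Apply Theorem 3 to the remaining parts, with $\delta/2$ in place of $\delta$. Both claims follow for large enough $C$. $\square$

## D Proofs and Details on Sections 4.2 and 4.3

### D.1 Proof of Theorem 5

(a) Put $t=8r_j\epsilon\le\min\{r_j,r_a\}$ and $N=\lfloor r_a/t\rfloor\ge1$, so that $r_a/2\le Nt\le r_a$.

The instance space has $d$ blocks, each consisting of $N+1$ points of mass $t/d$. It also has one further point for each label $i$, which every hypothesis labels $i$. That point has mass $r_j-t$ for $i=j$, mass $r_a-Nt$ for $i=a$, and mass $r_i$ otherwise.

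A hypothesis $f_\omega$ marks one point in each block. It labels the marked points $j$ and the other block points $a$. Every hypothesis has marginal $\mathbf r$. No hypothesis labels two points of one block $j$, so the Natarajan dimension is at most $d$.

Draw the target $\omega$ uniformly. Let $\alpha$ be the fraction of marked points that the learner does not label $j$. Let $\beta$ be the fraction of unmarked block points that it does label $j$. On success, $\alpha\le1/8$ and $\beta\le1/4$. Hence
$$\mathbb E(\alpha+\beta)\le\tfrac38+\tfrac2{16}=\tfrac12 .$$

Choose a uniform block and let $x$ be its marked point. Obtain $\omega'$ by moving this mark to a uniformly chosen different point of the block. Then $\omega'$ is uniform, and given $\omega'$, the point $x$ is a uniform unmarked block point.

Run the learner under both targets with the same instances and the same randomness. Both targets have marginal $\mathbf r$. By Lemma 9, the two training sets therefore differ with probability at most $2mt\lambda(j,a)/d$. Comparing the probabilities that $x$ is labeled $j$ gives
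$$1-\mathbb E\alpha\le\mathbb E\beta+2mt\lambda(j,a)/d .$$
Thus $m\ge d/(4t\lambda(j,a))$, as claimed.

(b) Let $X\sim\mathbf r$ on $\mathcal X=[c]$, and let $\mathcal F=\{\mathrm{id},g\}$. Each class is a single point, so success means returning the target exactly. With the same instances, the training sets under the two targets differ with probability at most $m\gamma(g)$. Hence $15/16\le1/16+m\gamma(g)$. $\square$

### D.2 Proof of Corollary 6

The upper bound follows from Theorem 4(a) with $\delta=1/16$, since $d/\kappa\le K$.

For the lower bound, fix $\mathbf r\in\mathcal R$. Closure and Theorem 5(b) give $m^*\ge7/(8\gamma)$. If $\kappa=0$, then $\gamma=0$ and we are done.

Otherwise, let $j$ minimize $\kappa_j\epsilon_j$, and let $a\ne j$ satisfy $\lambda(j,a)=\lambda_j$. Then
$$r_a\lambda_j/8\ \ge\ \kappa_a\epsilon_a\ \ge\ r_j\lambda_j\epsilon_j .$$
So Theorem 5(a) applies and gives $m^*\ge d/(32\kappa_j\epsilon_j)$. Average the two lower bounds and take the supremum over $\mathbf r$. $\square$

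### D.3 Proof of Proposition 7

Let $X=(Y,U)$, with $U$ uniform on $[0,1]$ and independent of $Y$, and put $f^*(y,u)=y$. For a finite set $A$ of instances, let $f_A$ equal $f^*$ on $A$ and $g\circ f^*$ elsewhere. Take
$$\mathcal F=\{f^*\}\cup\{f_A:|A|\le d-1\}.$$
On any $d+1$ points where $f^*\ne g\circ f^*$, no member of $\mathcal F$ agrees with $f^*$ at exactly $d$ points. So the Natarajan dimension is at most $d$.

Let $A$ consist of all instances in the training tuples with $\sigma(g(\mathbf Y))\ne\sigma(\mathbf Y)$. Then $\mathbb E|A|=Mm\gamma(g)\le d/2$. By Markov's inequality, $f_A\in\mathcal F$ with probability at least $1/2$.

The training instances are almost surely distinct. So $f_A$ outputs $\mathbf Y$ on the tuples that define $A$ and $g(\mathbf Y)$ on all the others, and it fits every weak label. Since $A$ has measure zero, $R_j(f_A)=1$ whenever $g(j)\ne j$. $\square$
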